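# Withholding What Both Sides Agree On: Sharp Bounds for Learning with Conflicts of Interest

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who shares data with an ML system often disputes only part of the learned model. Aryal, Termehchy, Vakilian and Winslett model this interaction as quadratic cheap talk. When the disputed coordinate is independent of the others, they compute a *lifted* equilibrium, which reveals the others exactly, and prove it optimal among lifted equilibria. We compare it with all equilibria. For every smooth density $f$ of the disputed coordinate, we prove that every equilibrium loses at least $(C^*(f)-o(1))\|\mathbf b\|$ as the bias $\mathbf b$ vanishes. The constant is explicit, and it is the best one valid in all dimensions. Lifting attains it if and only if $f^{1/3}$ has a nondecreasing hazard rate. Otherwise, both parties can gain by hiding information on which they agree. The gain can be an arbitrarily large factor, even for nearly uniform analytic priors on the unit square. For log-concave $f$, lifting is asymptotically optimal and is within a universal factor of optimal at every bias. In particular, the optimal loss for the prior $\mathcal N(\mu,\sigma^2I_d)$ is $(\sqrt\pi+o(1))\sigma\|\mathbf b\|$ in every dimension.

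## 1 Introduction

The owner of an ML system and its users may want different models to be learned from the same data. Users then have a reason to distort their reports, and the learner has a reason to discount them. Aryal et al. [1] study this conflict in a multidimensional version of the game of Crawford and Sobel [2], and ask for the equilibrium that is best for the user.

Their efficient solution applies to *factorized* priors, under which the component of the hypothesis along the bias is independent of the orthogonal component. The user reveals the orthogonal component and plays a one-dimensional equilibrium along the bias. The guarantee in [1, Section 5.2.1] compares this strategy only with others of the same form. The restriction looks harmless, because hiding an undisputed and independent quantity hurts both parties.

In this paper, we determine what the restriction costs when the bias is small. We prove a lower bound on the loss of every equilibrium, allowing mixed strategies and arbitrary report spaces. We then construct exact equilibria whose loss approaches this bound as the dimension grows. In these equilibria, the user describes the undisputed coordinates with a precision that depends on the disputed one. Vagueness makes some reports less attractive, which changes what the user can credibly say about the disputed coordinate.

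These results give an exact criterion for the asymptotic optimality of lifting. They also show that its worst approximation ratio is $\Theta(R)$ over densities whose logarithm is $R$-Lipschitz, and that two dimensions suffice for a ratio of this order. Finally, for log-concave densities we extend the guarantee of [1] to all equilibria, up to a factor that is universally bounded and tends to one with the bias.

## 2 Related Work

Work on *multidimensional cheap talk* has mainly concerned the existence and shape of equilibria. Communication orthogonal to the bias appears in Battaglini [3], and Levy and Razin [4] show its limits. Sarıtaş et al. [5] and Kazıklı et al. [6] construct equilibria of the lifted form, and Sémirat [7] characterizes two-report equilibria for a uniform prior in the plane. Chakraborty and Harbaugh [8] show that rankings of coordinates can be credible. We use their idea inside small cubes. Our question differs from those of these papers because it concerns the best loss over all equilibria.

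The *small-bias limit* is understood in one dimension. Spector [9] proves convergence to full revelation. Dilmé [10] gives a first-order description of the equilibrium intervals for general densities; see also [11]. Our constant $C_{\rm lift}$ is the quadratic case of that theory, and we do not claim it as new. Kazıklı et al. [12] study scalar equilibria for log-concave priors. The monotone iteration in Lemma D.1 is also a known scalar technique [13].

The closest economic mechanism is *money burning* [14]. Karamychev and Visser [15] show, for quadratic preferences and log-concave densities, that optimal burning only adjusts pooling intervals. Goltsman et al. [16] bound the value of mediation for the uniform prior by combining an envelope formula with the receiver's optimality condition. Our lower bound uses the same combination, with nonlinear weights and a localization argument. Our game has no money, so every cost must arise from the learner's own posterior uncertainty.

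In summary, what we add is a sharp lower bound over all multidimensional equilibria, a matching construction, and the resulting criterion and unbounded gap for lifting.

## 3 Model

We use the reduced form of the game in [1].

**Hypotheses and utilities.** The user's private dataset determines a learner-optimal hypothesis $\mathbf w\in\mathbb R^d$. The user sends a costless report, and the learner deploys $\mathbf a\in\mathbb R^d$. The learner's loss is $\|\mathbf w-\mathbf a\|^2$, and the user's is $\|\mathbf w+\mathbf b-\mathbf a\|^2$.

**Factorized priors.** Choose coordinates with $\mathbf b=(\beta,0)$ and $\beta>0$. Write $\mathbf w=(s,z)\in\mathbb R\times\mathbb R^k$, where $k=d-1\ge1$. We call $s$ the *conflict coordinate* and $z$ the *agreement component*. The prior is $\pi_s\otimes\pi_z$ and has finite second moments. The marginal $\pi_s$ has a density $f$, and we write $\rho=f'/f$. We call $f$ *smooth* if its support is $[0,1]$ and it is positive and $C^2$ there.

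**Equilibria.** Let $A$ be the closure of the set of hypotheses that reports can induce, and let $L(\mathbf w)=\min_{\mathbf a'\in A}\|\mathbf w+\mathbf b-\mathbf a'\|^2$. In any equilibrium, pure or mixed, almost surely
$$
\mathbf a=\mathbb E[\mathbf w\mid\mathbf a],\qquad \|\mathbf w+\mathbf b-\mathbf a\|^2=L(\mathbf w).\tag{1}
$$

**Loss.** The *loss* of an equilibrium is $V=\mathbb E\|\mathbf w-\mathbf a\|^2$. By (1), the user's expected loss is $V+\beta^2$, so both parties rank equilibria by $V$. Let $V^*(\beta)$ be its infimum over all equilibria.

**Definition 3.1.** A *lifted equilibrium* reveals $z$ and reports the interval containing $s$ in a finite or countable equilibrium partition of the scalar game. We write $V_{\rm lift}(\beta)$ for the infimum of the loss over lifted equilibria.

All limits in $\beta$ are taken as $\beta\downarrow0$ with the prior fixed.

**Example 3.1.** In a loan-scoring model, let $s$ be the weight of income and $z$ the weight of credit history. The user wants a larger income weight and agrees with the lender about the other weight. A lifted report gives the exact credit weight and a range for the income weight.

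## 4 Limits of Information Release

*Problem 1: Given $f$, find a lower bound on the loss that holds for every agreement component and every equilibrium.*

Multidimensional equilibria have no ordered cutpoints on which to run a recursion. We bound their loss with a scalar certificate.

**Lemma 4.1.** *Suppose $f$ is positive and Lipschitz on $[s_0,s_1]$. Let $\varphi\in C^1[s_0,s_1]$ be nonnegative with $\varphi(s_1)=0$, and put $K=1+\varphi'+\rho\varphi$. If*
$$
K+2\varphi'\ge0\qquad\text{and}\qquad K\ge0
$$
*almost everywhere, then for every $\pi_z$,*
$$
\liminf V^*(\beta)/\beta\ \ge\ 2\int_{s_0}^{s_1}f\varphi .
$$
*If $\pi_s$ is supported on $[s_0,s_1]$, the first condition alone gives this bound for equilibria that reveal $z$ exactly.*

For smooth $f$, let $\varphi_*$ be the unique solution of
$$
-\varphi_*'=\min\Big\{1+\rho\varphi_*,\ \frac{1+\rho\varphi_*}{3}\Big\},\qquad \varphi_*(1)=0.\tag{2}
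$$
Define
$$
C^*(f)=2\int_0^1 f\varphi_*,\qquad C_{\rm lift}(f)=\frac23\iint_{t<s}f(t)^{2/3}f(s)^{1/3}\,dt\,ds .
$$

**Theorem 4.2.** *Let $f$ be smooth. In every dimension and for every $\pi_z$,*
$$
\liminf V^*(\beta)/\beta\ge C^*(f).
$$
*Every equilibrium that reveals $z$ exactly has loss at least $(C_{\rm lift}(f)-o(1))\beta$.*

Informally, $K+2\varphi'$ prices errors in $s$, and $K$ prices errors in $z$. A certificate against all equilibria must keep both prices nonnegative. The proofs are in Appendix B.

## 5 Information Release beyond Lifting

*Problem 2: Construct equilibria that beat lifting, and determine whether Theorem 4.2 is tight.*

**Reports.** Let $z$ be uniform on $[0,1]^k$, and divide this cube into small cubes of side $2h$. A report of *level* $q\in\{0,\dots,k\}$ names the small cube containing $z$. It also identifies the $k-q$ coordinates farthest from the center of that cube, with their order and signs. The remaining variance of $z$ is $h^2\lambda_q$, where
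$$
\lambda_q=\frac{k}{6(k+1)}+\sum_{j=1}^q\frac{j^2}{(k+1)^2}.
$$
Thus $\lambda_0\le1/6$, $\lambda_k=k/3$, and $0<\lambda_{q+1}-\lambda_q\le1$.

**Schedules.** A *schedule* is a step function $q:[0,1]\to\{0,\dots,k\}$ with finitely many jumps, all interior and of size one. It specifies the level to use at each value of $s$.

**Proposition 5.1.** *Let $f$ be smooth and $z$ uniform on $[0,1]^k$. Fix a schedule $q$ and $\gamma>0$, and put $c(s)=\gamma\lambda_{q(s)}$. Suppose a continuous, piecewise $C^1$ function $p$ satisfies*
$$
p'=2-\tfrac23\rho\,(p-c)\tag{3}
$$
*and $\inf(p-c)>20\sqrt k\,\gamma$. Then*
$$
\limsup V^*(\beta)/\beta\le\int_0^1f\Big(\frac{p-c}{3}+c\Big).
$$
*If $q$ is constant, the same bound holds for $V_{\rm lift}$.*

The equilibria in the proof are exact and pure, and they use finitely many reports. They have $h^2\approx\gamma\beta$. Near $s$, the squared error is about $\beta(p-c)/3$ in the conflict coordinate and $\beta c$ in the agreement component.

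**Corollary 5.1.1** (cf. [10]). *For smooth $f$, $V_{\rm lift}(\beta)/\beta\to C_{\rm lift}(f)$.*

### 5.1 Two Dimensions

**Theorem 5.2.** *Let $0<\varepsilon\le1/2$, and let $n$ be a positive integer. For the prior with density $1+\varepsilon\sin(2\pi ns)$ on $[0,1]^2$,*
$$
\lim\frac{V_{\rm lift}(\beta)}{\beta}\ge\frac16,\qquad \limsup\frac{V^*(\beta)}{\beta}\le\frac{64}{\varepsilon n}.
$$
*Conversely, if $f$ is smooth and $|\rho|\le R$ with $R\ge1$, then $\limsup V_{\rm lift}/V^*\le6R$ for every $\pi_z$.*

The example has $|\rho|\le4\pi\varepsilon n$. Hence the worst asymptotic ratio over densities with $|\rho|\le R$ is $\Theta(R)$.

Informally, report intervals lengthen where $f$ falls and shorten where $f$ rises, and both effects are stronger for longer intervals. In Example 3.1, let the user omit one bit of the credit weight wherever $f$ falls. Indifference at the transitions then makes the income intervals shorter on falling stretches and longer on rising ones. Each oscillation therefore shortens the intervals on balance, which offsets the lengthening caused by the bias.

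### 5.2 Multiple Dimensions

With more coordinates, the levels approximate any continuous cost profile $c$. This closes the gap to the lower bound.

**Theorem 5.3.** *Let $f$ be smooth and $z$ uniform on $[0,1]^k$. Then*
$$
\lim_{k\to\infty}\ \limsup_{\beta\downarrow0}\frac{V^*(\beta)}{\beta}=C^*(f).
$$

**Corollary 5.3.1.** *Let $f$ be smooth. Then $V_{\rm lift}/V^*\to1$ for every dimension and every $\pi_z$ if and only if*
$$
s\longmapsto\frac{f(s)^{1/3}}{\int_s^1f(t)^{1/3}\,dt}\quad\text{is nondecreasing on }[0,1).
$$

The proofs are in Appendix C.

## 6 Log-Concave Priors

We now allow unbounded supports and arbitrary biases, and assume that $f$ is log-concave. The agreement component remains arbitrary.

**Theorem 6.1.** *There is a universal constant $C$ such that the following hold for every log-concave density $f$ on $\mathbb R$ and every $\pi_z$.*

*(a) $V_{\rm lift}(\beta)\le C\,V^*(\beta)$ for all $\beta>0$.*

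*(b) Both $V^*(\beta)/\beta$ and $V_{\rm lift}(\beta)/\beta$ converge to $C_{\rm lift}(f)\in(0,\infty)$.*

An isotropic Gaussian factorizes along every bias direction, so the theorem determines its optimal loss to first order.

**Corollary 6.1.1.** *For the prior $\mathcal N(\mu,\sigma^2I_d)$, $V^*=(\sqrt\pi+o(1))\,\sigma\|\mathbf b\|$ as $\mathbf b\to0$.*

The proofs are in Appendix D.

## A Limitations and Future Work

Apart from Theorem 6.1(a), our results are first-order statements for a fixed prior. We do not quantify how small the bias must be. We also require $s$ to have a density, which excludes the empirical priors in the experiments of [1]. The construction uses Brouwer's theorem and does not give an efficient algorithm. When the hazard condition fails, we do not know whether $C^*(f)$ can be attained in a fixed dimension.

## B Missing Proofs of Section 4

Write $\mathbf a=(a_s,a_z)$ and $\mathbf w-\mathbf a=(e_s,e_z)$. For each $z$, the function $L(s,z)-s^2$ is concave in $s$. Hence $L(\cdot,z)$ is locally Lipschitz and is differentiable outside a countable set. Where it is differentiable, its derivative equals that of any quadratic attaining the minimum. Since $s$ has a density and is independent of $z$,
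$$
\partial_sL=2(e_s+\beta)\quad\text{almost surely}.\tag{4}
$$

**Proof of Lemma 4.1.** It suffices to consider a sequence of equilibria with $\beta\to0$ and $V=O(\beta)$. Outside $[s_0,s_1]$, set $\varphi=0$ and $K=1$. Fix $\eta\in(0,1)$. Choose a compactly supported, $\eta$-Lipschitz function $\chi:\mathbb R^k\to[0,1]$ with $\mathbb E\chi(z)\ge1-\eta$.

*An integral inequality.* For each $z$, integration by parts gives
$$
\int f\varphi\,\partial_sL\,ds=-f(s_0)\varphi(s_0)L(s_0,z)-\int f(K-1)L\,ds .
$$
The boundary term is nonpositive. Multiply by $\chi(z)$, integrate over $z$, and use (4):
$$
V+\beta^2\ge\mathbb E[\chi L]\ge\mathbb E[\chi KL]+2\,\mathbb E[\chi(z)\varphi(s)(e_s+\beta)].
$$
By (1), $\mathbb E[\chi(a_z)\varphi(a_s)e_s]=0$. Also $2|\chi(z)-\chi(a_z)|\,|e_s|\le\eta\|\mathbf w-\mathbf a\|^2$. Finally, $L=(e_s+\beta)^2+\|e_z\|^2$, and $K\|e_z\|^2\ge0$ under either hypothesis of the lemma. Therefore
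$$
V+\beta^2\ge2\beta(1-\eta)\int f\varphi+\mathbb E[\chi Q]-\eta\|\varphi\|_\infty V-\|K\|_\infty(2\beta\sqrt V+\beta^2),\tag{5}
$$
where
$$
Q=K(s)e_s^2+2\big(\varphi(s)-\varphi(a_s)\big)e_s .
$$

*Small errors.* There is $\delta>0$ such that $Q\ge-\eta e_s^2$ almost surely on $\{|e_s|\le\delta\}$. To see this, consider three cases.

- If $s,a_s\in[s_0,s_1]$, use $K+2\varphi'\ge0$ and the uniform continuity of $\varphi'$. This is the only case when $\pi_s$ is supported on $[s_0,s_1]$.
- If $\min\{s,a_s\}<s_0$ or $\min\{s,a_s\}>s_1$, both terms of $Q$ are nonnegative.
- Otherwise $s$ and $a_s$ straddle $s_1$. The hypotheses give $-1/3\le\varphi'(s_1)\le0$. As $\delta\to0$, the difference quotient of $\varphi$ is at least $\varphi'(s_1)-o(1)$, and $K(s)\ge-2\varphi'(s_1)-o(1)$.

*Localization.* Put $s_2=s_1+2\|\varphi\|_\infty$. If $s<s_0$, then $Q\ge0$ as above. If $s>s_2$, then $\varphi(a_s)=0$ or $e_s\ge2\|\varphi\|_\infty$, so again $Q\ge0$.

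Let $Z$ be the part of the prior's support in $[s_0,s_2]\times\operatorname{supp}\chi$. This set is compact, so balls of any fixed radius centered in $Z$ have prior mass bounded away from zero. The function $\sqrt L$ is 1-Lipschitz, and $\mathbb EL\to0$. Hence $\sup_ZL\to0$, and eventually $|e_s|\le\sqrt L+\beta\le\delta$ on $Z$.

It follows that $\mathbb E[\chi Q]\ge-\eta V$. Now (5) gives
$$
(1+\eta+\eta\|\varphi\|_\infty)V\ge2\beta(1-\eta)\int f\varphi-o(\beta).
$$
Let $\beta\to0$ and then $\eta\to0$. ∎

**Proof of Theorem 4.2.** The right side of (2) is continuous and globally Lipschitz in $\varphi_*$, so there is a unique $C^1$ solution. It is nonnegative, because it vanishes at $1$ and has derivative $-1/3$ at every zero. Put $\omega=1+\rho\varphi_*$ and $\omega_\pm=\max\{\pm\omega,0\}$. Then
$$
K=\tfrac23\omega_+,\qquad K+2\varphi_*'=2\omega_-,\tag{6}
$$
so Lemma 4.1 applies.

For the second claim, use
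$$
\varphi_0(s)=\tfrac13f(s)^{-1/3}\int_s^1f^{1/3}.
$$
It satisfies $1+3\varphi_0'+\rho\varphi_0=0$ and $2\int f\varphi_0=C_{\rm lift}(f)$. ∎

## C Missing Proofs of Section 5

### C.1 Proof of Proposition 5.1

We divide the state space into rows along $s$ and solve the equilibrium equations one row at a time. A fixed-point argument then makes the last row end at $s=1$ and makes the learner's estimates of $z$ correct. Extend $f$ to a positive $C^2$ function on $\mathbb R$.

**Step 1: The limiting dynamics.** Let $\sigma_1<\dots<\sigma_J$ be the jump points of $q$, and put $\sigma_0=0$ and $\sigma_{J+1}=1$. Let $c_j$ be the value of $c$ on $(\sigma_j,\sigma_{j+1})$. Define
$$
\nu_j=\int_0^{\sigma_j}\frac{ds}{2\sqrt{p-c}} .
$$
Keeping these times fixed, consider the continuous solution of
$$
\dot S=2r,\qquad \dot P=4r-\tfrac43\rho(S)r^3,\qquad r=\sqrt{P-c_j}\ \text{ on }(\nu_j,\nu_{j+1}],\tag{7}
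$$
with $S(0)=0$ and $P(0)=\xi$. For $\xi=p(0)$, equation (3) gives $P=p(S)$ and $S(\nu_j)=\sigma_j$.

We claim that $\partial S(\nu_{J+1})/\partial\xi\ne0$ at $\xi=p(0)$, after an arbitrarily small increase of $p(0)$ and the corresponding change of the $\nu_j$.

Write $S_j=S(\nu_j)$ and $G(s)=2\int_0^sf^{2/3}$. On stage $j$, the quantity $U_j=f(S)^{2/3}r^2-G(S)$ is constant. Moreover,
$$
U_j=U_{j-1}-f(S_j)^{2/3}(c_j-c_{j-1}),\qquad \nu_{j+1}-\nu_j=\int_{S_j}^{S_{j+1}}\zeta_j,\qquad \zeta_j=\frac{f^{1/3}}{2\sqrt{U_j+G}} .
$$
Let $\partial$ denote the derivative with respect to $U_0=f(0)^{2/3}(\xi-c_0)$ at $\xi=p(0)$. Then $\partial S_0=0$, $\partial U_0=1$, and
$$
\zeta_j(\sigma_{j+1})\,\partial S_{j+1}=\zeta_j(\sigma_j)\,\partial S_j+\partial U_j\int_{\sigma_j}^{\sigma_{j+1}}\frac{\zeta_j}{2(U_j+G)},
$$
$$
\partial U_j=\partial U_{j-1}-(f^{2/3})'(\sigma_j)(c_j-c_{j-1})\,\partial S_j .
$$
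In these recursions, the differences $U_j-U_0$ do not depend on $p(0)$. So, as $p(0)$ increases, $\partial S_{J+1}$ is a real-analytic function of $U_0$ on a half-line. As $U_0\to\infty$, induction on $j$ gives
$$
\partial U_j\to1,\qquad U_0\,\partial S_j\to\tfrac12f(\sigma_j)^{-1/3}\int_0^{\sigma_j}f^{1/3}.
$$
Thus $\partial S_{J+1}$ is not identically zero, and its zeros are isolated. This proves the claim.

Increasing $p(0)$ slightly preserves the hypothesis and changes the asserted bound arbitrarily little. We may therefore fix an arbitrarily short interval $[\xi_-,\xi_+]$ around $p(0)$ such that $S(\nu_{J+1})-1$ has opposite nonzero signs at its endpoints. Along all trajectories from this interval, we may assume that $r^2>20\sqrt k\gamma$, $S\le3/2$, and $P\le B^2/4-2$ for a constant $B$.

**Step 2: Folding the agreement component.** Let $1/(2h)=\lceil1/(2\sqrt{\gamma\beta})\rceil$. Then $h^2\le\gamma\beta$ and $h^2\sim\gamma\beta$. Let $x(z)$ list, in increasing order, the distances of the coordinates of $z$ from the nearest odd multiples of $h$. This map is 1-Lipschitz, because both taking distances and sorting are.

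A *chamber* is specified by a small cube together with the signs and the order of the deviations from its center. The map $x$ sends each closed chamber isometrically onto
$$
X=\{0\le x_1\le\dots\le x_k\le h\}.
$$
Under the prior, $x$ is uniform on $X$ and independent of the chamber, which is also uniform. The moments of uniform order statistics give
$$
\mathbb Ex_j=\frac{jh}{k+1},\qquad \mathbb E\|x-\mathbb Ex\|^2=h^2\lambda_0 .
$$
Let $\Pi_q$ set the first $q$ coordinates to zero, and put $y^q=\Pi_q\mathbb Ex$. Then $\Pi_qX\subseteq X$ and $\|y^{q+1}-y^q\|\le h$. For $y\in\Pi_qX$,
$$
\mathbb E\|x-y\|^2=h^2\lambda_q+\|y-y^q\|^2.\tag{8}
$$

Put $i_j=\lfloor\nu_j/\sqrt\beta\rfloor$ and $N=i_{J+1}$. For $i_j<i\le i_{j+1}$, let $q_i$ be the level of stage $j$. Define $\theta_i=\max_{1\le j\le J}2^{-|i-i_j|}$, with $\theta_i=0$ if $J=0$. Then $\sum_i\theta_i\le3J$. Consider the compact convex set
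$$
Y=\big\{(y_1,\dots,y_N):\ y_i\in\Pi_{q_i}X,\ \|y_i-y^{q_i}\|\le h\theta_i\big\}.
$$
For $y\in Y$, set $y_0=y_1$ and $y_{N+1}=y_N$, and write
$$
m_i=\mathbb E\|x-y_i\|^2,\qquad g_i(x)=\|x-y_{i+1}\|^2-\|x-y_i\|^2 .
$$
We have $\theta_{i\pm1}\le2\theta_i$, and $\theta_i\ge1/2$ next to a change of level. Since $X$ has diameter $\sqrt k\,h$,
$$
\|y_{i\pm1}-y_i\|\le5h\theta_i,\qquad |g_{i-1}|,|g_i|\le10\sqrt k\,h^2\theta_i.\tag{9}
$$
Below, $\beta$ is small, expectations are over uniform $x\in X$, and error terms are uniform in $i$, $\xi$ and $y$.

**Step 3: Solving the rows.** Fix $(\xi,y)\in[\xi_-,\xi_+]\times Y$. We construct numbers $a_0<\dots<a_{N+1}$ whose gaps $\Delta_i=a_{i+1}-a_i$ lie in $[\Delta_{\min},B\sqrt\beta]$, where $\Delta_{\min}^2=40\sqrt k\gamma\beta$. Put
$$
\ell_i(s,x)=(s+\beta-a_i)^2+\|x-y_i\|^2,\qquad \tau_i(x)=a_i+\frac{\Delta_i}2-\beta+\frac{g_i(x)}{2\Delta_i}.
$$
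Then
$$
\ell_{i+1}-\ell_i=2\Delta_i\big(\tau_i(x)-s\big).\tag{10}
$$
*Row $i$* is the set $\{\tau_{i-1}(x)\le s<\tau_i(x)\}$.

By (9), $|g_i|\le\Delta_i^2/4$. Hence $\tau_i(x)$ is strictly increasing in $\Delta_i$. Also, both $\tau_i-a_i$ and $a_i-\tau_{i-1}$ lie in $[\Delta_{\min}/4,B\sqrt\beta]$. The average user loss on the boundary between rows $i$ and $i+1$ is
$$
P_i:=\mathbb E\,\ell_i(\tau_i(x),x)=\frac{\Delta_i^2}{4}+\frac{\mathbb Eg_i^2}{4\Delta_i^2}+\frac{m_i+m_{i+1}}2.\tag{11}
$$

The number $a_i$ is the mean of $s$ in row $i$ exactly when
$$
\Psi_i:=\frac{2}{f(a_i)}\,\mathbb E\int_{\tau_{i-1}}^{\tau_i}(s-a_i)f(s)\,ds=0 .
$$
Given the earlier gaps, $\Psi_i$ is continuous and strictly increasing in $\Delta_i$. By (10), $P_i-P_{i-1}=2\mathbb E\int_{\tau_{i-1}}^{\tau_i}(s+\beta-a_i)\,ds$. Expanding $f$ at $a_i$ therefore gives
$$
\Psi_i=P_i-P_{i-1}-2\beta\,\mathbb E(\tau_i-\tau_{i-1})+2\rho(a_i)\,\mathbb E\int_{\tau_{i-1}}^{\tau_i}(s-a_i)^2ds+O(\beta^2).\tag{12}
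$$
In particular, $\Psi_i=P_i-P_{i-1}+O(\beta^{3/2})$.

Start with $\Delta_0=2\sqrt{\beta(\xi-c_0)}$ and $a_0=\beta-\Delta_0/2$. Then $\tau_0\equiv0$ and $P_0=\beta(\xi+o(1))$. Write $p_i=P_{i-1}/\beta$ and $r_i^2=p_i-\gamma\lambda_{q_i}$. Suppose inductively that
$$
0\le a_i\le2,\qquad r_i^2\ge14\sqrt k\gamma,\qquad p_i\le B^2/4-1.\tag{13}
$$
At $\Delta_i=\Delta_{\min}$, equations (8) and (11) give
$$
P_i\le\tfrac{17}{64}\Delta_{\min}^2+\gamma\beta(\lambda_{q_i}+2)\le\beta\big(\gamma\lambda_{q_i}+13\sqrt k\gamma\big),
$$
so $\Psi_i<0$. At $\Delta_i=B\sqrt\beta$, we have $P_i\ge P_{i-1}+\beta$, so $\Psi_i>0$. Let $\Delta_i$ be the unique root. It depends continuously on $(\xi,y)$.

Let $E_i$ stand for any term of size $O(\theta_i)+o(1)$. By (8), (9), (11) and (12), both $\Delta_{i-1}$ and $\Delta_i$ equal $\sqrt\beta(2r_i+E_i)$. Hence both $\tau_i-a_i$ and $a_i-\tau_{i-1}$ equal $\sqrt\beta(r_i+E_i)$. Substitution in (12) yields
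$$
a_{i+1}-a_i=\sqrt\beta\,(2r_i+E_i),\qquad p_{i+1}-p_i=\sqrt\beta\,\big(4r_i-\tfrac43\rho(a_i)r_i^3+E_i\big).
$$
This is Euler's scheme for (7), with total perturbation $\sqrt\beta\sum_i|E_i|=o(1)$. On each stage, the vector field is Lipschitz in the region (13). The discrete Gronwall inequality gives
$$
(a_i,p_i)=(S,P)(i\sqrt\beta)+o(1)
$$
up to and including any first index at which (13) fails. The margins in Step 1 rule out such an index. So all $N$ rows are defined.

Since $g_N=0$, the last boundary is a constant $T(\xi,y)$, and $T=S(\nu_{J+1})+o(1)$.

**Step 4: A fixed point.** Define
$$
\mu_i(x)=\int_{\tau_{i-1}(x)}^{\tau_i(x)}f,\qquad \hat y_i=\Pi_{q_i}\frac{\mathbb E[x\mu_i(x)]}{\mathbb E\mu_i(x)}\in\Pi_{q_i}X .
$$
By (9), both boundaries of row $i$ have Lipschitz constant at most $5h\theta_i/\Delta_{\min}$. The row has width at least $\Delta_{\min}/2$, and $f$ varies by a factor of at most two on it. Thus $\operatorname{Lip}(\mu_i)/\mathbb E\mu_i\le40h\theta_i/\Delta_{\min}^2$, and
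$$
\|\hat y_i-y^{q_i}\|\le\frac{\big\|\mathbb E[(x-\mathbb Ex)(\mu_i(x)-\mu_i(\mathbb Ex))]\big\|}{\mathbb E\mu_i}\le\frac{40h\theta_i}{\Delta_{\min}^2}\cdot\frac{h^2}6\le h\theta_i .
$$
So $\hat y\in Y$.

By Steps 1 and 3, there is $\kappa\in\{\pm1\}$ such that, for all $y\in Y$, $\kappa(T-1)$ is positive at $\xi_+$ and negative at $\xi_-$. Apply Brouwer's theorem to
$$
(\xi,y)\longmapsto\big(\operatorname{proj}_{[\xi_-,\xi_+]}(\xi-\kappa(T-1)),\ \hat y\big).
$$
A fixed point cannot have $\xi=\xi_\pm$. It therefore satisfies $T=1$ and $\hat y=y$.

**Step 5: Verification.** The rows now partition the state space up to a null set. A user in row $i$ reports $i$ together with the level-$q_i$ report of $z$. Unused reports are interpreted as a fixed used report.

Row membership depends only on $(s,x)$, and the unreported signs are uniform. Since $\Psi_i=0$ and $\hat y_i=y_i$, the posterior mean is $(a_i,z')$, where $z'$ is the point of the user's chamber with $x(z')=y_i$. The prescribed report thus costs the user exactly $\ell_i(s,x)$.

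Any report from row $j$ costs at least $\ell_j(s,x)$, because $x(\cdot)$ is 1-Lipschitz. The boundaries are ordered, so (10) gives $\ell_j\ge\ell_i$ on row $i$. This is therefore an exact equilibrium.

Row $i$ contributes $\beta^{3/2}\big[2r_if(a_i)(r_i^2/3+\gamma\lambda_{q_i})+E_i\big]$ to the loss. Summing,
$$
\frac V\beta=\sum_{j=0}^J\int_{\nu_j}^{\nu_{j+1}}f(S)\Big(\frac{r^2}3+c_j\Big)\dot S\,d\nu+o(1).
$$
Shrinking $[\xi_-,\xi_+]$ gives the asserted bound.

If $q$ is constant, then $Y$ is a single point and every $g_i$ vanishes. The rows form a scalar equilibrium, and its lift has no larger loss. ∎

### C.2 Consequences

**Proof of Corollary 5.1.1.** The lower bound is in Theorem 4.2. For the upper bound, note that $V_{\rm lift}$ does not depend on $\pi_z$. Apply Proposition 5.1 with $k=1$, $q\equiv0$, and
$$
p-c=f^{-2/3}\Big(\eta+2\int_0^sf^{2/3}\Big).
$$
Let $\gamma\to0$ and then $\eta\to0$. ∎

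**Proof of Theorem 5.2.** Since $f\ge1/2$, we have $C_{\rm lift}\ge1/6$.

For $k=1$, the levels are $\lambda_0=1/12$ and $\lambda_1=1/3$. Use level 1 where $f$ decreases and level 0 where it increases. Set
$$
\gamma=\frac{8\int_0^{1/n}f^{2/3}}{(1+\varepsilon)^{2/3}-(1-\varepsilon)^{2/3}}\le\frac{8/n}{4\varepsilon/3}=\frac6{\varepsilon n}.
$$
For a solution of (3), the function $U=f^{2/3}(p-c)$ has derivative $2f^{2/3}$ between jumps. It drops by $(1+\varepsilon)^{2/3}\gamma/4$ at each maximum of $f$ and rises by $(1-\varepsilon)^{2/3}\gamma/4$ at each minimum. Our choice of $\gamma$ makes $U$ periodic, and its only decrease in a period is smaller than $\gamma$.

Take $U(0)=30\gamma$. Then $29\gamma\le U\le31\gamma$, and $p-c\ge29(3/2)^{-2/3}\gamma>22\gamma$. Proposition 5.1 gives
$$
\limsup\frac{V^*}\beta\le\frac{31\gamma}3\int_0^1f^{1/3}+\frac\gamma3\le\frac{32\gamma}3\le\frac{64}{\varepsilon n}.
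$$

For the converse, Jensen's inequality gives $C_{\rm lift}\le2/3$. The function $\psi(s)=(1-e^{-R(1-s)/3})/R$ satisfies $\psi(1)=0$ and
$$
-\psi'=\frac{1-R\psi}3\le\min\Big\{1+\rho\psi,\frac{1+\rho\psi}3\Big\}.
$$
Comparison with (2), backward from $s=1$, gives $\varphi_*\ge\psi$.

Since $|\rho|\le R$, the interval $[1-\frac1{2R},1]$ has at most $\sqrt e$ times the mass of the preceding interval of the same length. Hence $\Pr(s\le1-\frac1{2R})\ge1/(1+\sqrt e)$, and
$$
C^*(f)\ge\frac{2(1-e^{-1/6})}{(1+\sqrt e)R}\ge\frac1{9R}.
$$
Theorem 4.2 and Corollary 5.1.1 now bound the ratio by $6R$. ∎

**Proof of Theorem 5.3.** The lower bound is Theorem 4.2. For any pair $(p,c)$ satisfying (3), put $D=(p-c)/3$. With $K$ as in (6),
$$
(f\varphi_*p)'=f\big[(K-1)(D+c)+2\varphi_*'D+2\varphi_*\big].
$$
Integrating and using (6),
$$
\int_0^1f(D+c)=C^*(f)+f(0)\varphi_*(0)p(0)+\int_0^1f\big(\tfrac23\omega_+c+2\omega_-D\big).\tag{14}
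$$

Fix $\eta\in(0,1)$, and let $\alpha=\omega_-/(\omega_-+\eta)$. Solve $p'=2-\frac23\rho(1-\alpha)p$ with $p(0)=\eta$, and put $c=\alpha p$. This pair satisfies (3). The function $p$ is positive and bounded uniformly in $\eta$, and $\min(p-c)>0$. Moreover, $\omega_+c=0$ and $\omega_-D\le\eta p/3$. So (14) equals $C^*(f)+O(\eta)$.

Now take $\gamma=3(1+\max c)/k$. The values $\gamma\lambda_q$ start below $\gamma$, end above $\max c$, and have gaps of at most $\gamma$. Since $c$ is continuous, some schedule satisfies $\|\gamma\lambda_{q(\cdot)}-c\|_\infty=O(\gamma)$. To obtain it, round $c$ on a fine grid and split each jump into closely spaced unit jumps.

Solving (3) with this schedule and the same initial value changes $p$ by $O(\gamma)$. Since $\sqrt k\gamma\to0$, Proposition 5.1 applies for all large $k$. It gives the bound $C^*(f)+O(\eta)+O(1/k)$. Let $k\to\infty$ and then $\eta\to0$. ∎

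**Proof of Corollary 5.3.1.** By Theorems 4.2 and 5.3 and Corollary 5.1.1, the ratio tends to one for every $\pi_z$ exactly when $C^*=C_{\rm lift}$. By (6), $(f^{1/3}\varphi_*)'=f^{1/3}(2\omega_--1)/3$. Hence
$$
\varphi_0(s)-\varphi_*(s)=\tfrac23f(s)^{-1/3}\int_s^1f^{1/3}\omega_-\ge0 .
$$
If the constants agree, then $\omega_-\equiv0$, and $\varphi_0=\varphi_*$ is nonincreasing. Conversely, if $\varphi_0$ is nonincreasing, then $1+\rho\varphi_0=-3\varphi_0'\ge0$. So $\varphi_0$ solves (2) and equals $\varphi_*$. The hazard rate in the statement is $1/(3\varphi_0)$. ∎

## D Missing Proofs of Section 6

Take the upper semicontinuous version of $f$. Translate, and rescale all coordinates together with the bias, so that $\max f=f(0)=1$. Then $f(\pm2)<1/e$, since otherwise log-concavity would give $\int f\ge2(1-1/e)>1$. Consequently $f(s)\le e^{-|s|/2}$ for $|s|\ge2$, and $\rho\ge1/2$ on the part of the support below $-2$.

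Define the nonincreasing function $H(s)=f(\max\{s,0\})^{5/6}$. Throughout this appendix, $C$ denotes universal constants.

For a partition $t_0<t_1<\cdots$ of the support, let $a_i$ be the mean of cell $(t_{i-1},t_i)$. Put $u_i=a_i-t_{i-1}$ and $v_i=t_i-a_i$. The partition is a scalar equilibrium exactly when $u_{i+1}=v_i+2\beta$ at every interior cutpoint.

**Lemma D.1.** *If a finite or countable partition satisfies $u_{i+1}\ge v_i+2\beta$ at every interior cutpoint, then $V_{\rm lift}(\beta)$ is at most its mean squared error.*

**Proof.** Replace each interior $t_i$ by $(a_i+a_{i+1})/2-\beta$. This moves it upward, but not beyond the midpoint of the adjacent means, so the error does not increase. Recomputing the means does not increase the error either. It also moves every mean upward, which preserves the hypothesis.

Iterate. The first cell only grows, and every other cell has length at least $2\beta$. Each cutpoint converges or tends to $+\infty$; discard those of the second kind. The means of the remaining cells converge, and the limit satisfies the equilibrium equations. Fatou's lemma bounds its error. ∎

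**Lemma D.2.** *Consider a cell $(t,t')$ with $t'$ interior to the support. Let $a$ be its mean, $u=a-t$, and $v=t'-a$.*

*(i) If $t'\le-2$, then $1/v\ge1/u+1/6$.*

*(ii) In all cases, $v^2H(t')\le u^2H(t)$.*

**Proof.** The definition of the mean gives
$$
\int_0^vxf(a+x)\,dx=\int_0^uxf(a-x)\,dx.\tag{15}
$$
In case (i), $\rho\ge1/2$ on the cell. Therefore
$$
\frac{v^2}2\le\int_0^uxe^{-x/2}dx\le\int_0^u\frac{x\,dx}{(1+x/6)^3}=\frac1{2(1/u+1/6)^2}.
$$

For (ii), we may assume $v>u$. Let $M=\max_{[t,a]}f$, so that $M^{5/6}\le H(t)$. If $f(t')\ge M$, then $f\ge M$ on $[a,t']$, and (15) gives $v\le u$. Thus $f(t')<M$, which implies $t'>0$.

The point where $M$ is attained is closer to $a$ than $t'$ is. Log-concavity therefore gives $f(a)\ge\sqrt{Mf(t')}$. By (15), log-concavity and Jensen's inequality,
$$
u^2M\ge2\int_0^vxf(a)^{1-x/v}f(t')^{x/v}dx\ge v^2f(a)^{1/3}f(t')^{2/3}\ge v^2M^{1/6}H(t').\qquad∎
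$$

**Proof of Theorem 6.1.**

*Lower bound for every bias.* Let $F$ be the distribution function of $s$, and put $\varphi=\min\{F,1-F\}$. Then $\mathbb E\varphi=1/4$ and $|\varphi'|\le1$. Log-concavity gives $\rho F\le f$ and $-\rho(1-F)\le f$. Hence $\vartheta=\varphi'+\rho\varphi$ satisfies $|\vartheta|\le2$ and $\mathbb E\vartheta=0$.

Integrate (4) against $f\varphi$. There are no boundary terms, so by (1),
$$
\frac\beta2+2\mathbb E[(\varphi(s)-\varphi(a_s))e_s]=-\mathbb E\big[\vartheta\,(\|\mathbf w-\mathbf a\|^2+2\beta e_s)\big].
$$
Thus $\beta/2\le4V+4\beta\sqrt V$, and
$$
V^*(\beta)\ge\min\{\beta/16,\ 1/256\}.\tag{16}
$$

*Asymptotic lower bound.* Take $[s_0,s_1]$ interior to the support. For small $\delta>0$, the function $\rho_\delta(s)=\delta^{-1}\log(f(s+\delta)/f(s))$ is continuous, nonincreasing, and at most $\rho$. Define
$$
\varphi(s)=\frac13\int_0^{s_1-s}\exp\Big(\frac13\int_s^{s+t}\rho_\delta\Big)dt .
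$$
This function is $C^1$ and nonincreasing, and $1+3\varphi'+\rho_\delta\varphi=0$. Hence $K\ge K+2\varphi'=(\rho-\rho_\delta)\varphi\ge0$. Apply Lemma 4.1, let $\delta\to0$, and let $[s_0,s_1]$ exhaust the support. This gives $\liminf V^*/\beta\ge C_{\rm lift}$.

*Upper bound for every bias.* For $\beta\ge1$, we have $V_{\rm lift}\le\operatorname{Var}(s)\le C$. Suppose $\beta<1$, and let $t_0$ be the lower end of the support.

Starting from a cutpoint $t_1$, set $u_{i+1}=v_i+2\beta$ and choose $t_{i+1}$ to produce this value. This is possible while $\mathbb E[s-t_i\mid s>t_i]>u_{i+1}$. If it first fails at $i=n$, merge the remaining tail into cell $n$. Lemma D.1 applies to the resulting partition. Because $f$ is nondecreasing below $0$, cell $i$ exists and has length at most $2u_i$ whenever $t_{i-1}+2u_i<0$.

For cells below $-2$, Lemma D.2(i) gives
$$
v_{i+1}\le\Big(\frac1{v_i+2\beta}+\frac16\Big)^{-1}.
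$$
The map on the right is increasing. Its iterates converge monotonically to the positive root of $v(v+2\beta)=12\beta$, which is below $4\sqrt\beta$. We choose the start as follows.

- If $t_0$ is finite, take $t_1-t_0\le\beta$ and put $i_0=1$.
- If $t_0=-\infty$, then $v_1\le6$ for every $t_1\le-2$. After a number $i_0$ of steps depending only on $\beta$, we have $v_{i_0}\le4\sqrt\beta$. Take $t_1$ so negative that $t_{i_0}\le-2/\beta$ and the first $i_0$ cells contribute at most $\beta^2$ to the error.

In both cases the first $i_0$ cells contribute at most $\beta^2$. After them, $u_i\le6\sqrt\beta$ up to and including the first index $j>i_0$ whose cell passes $-2$ or does not exist. The length bound above gives $t_{j-1}\ge-14$.

For $i\ge2$, we have $u_{i+1}^2-v_i^2=4\beta(v_i+\beta)\le4\beta(t_i-t_{i-1})$. Lemma D.2(ii) then gives
$$
u_{i+1}^2H(t_i)\le u_i^2H(t_{i-1})+4\beta\int_{t_{i-1}}^{t_i}H.\tag{17}
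$$
Summing from $j$ and using $\int_{-14}^\infty H\le C$, we obtain $u_i^2H(t_{i-1})\le C\beta$ for every $i>i_0$.

Let $u(s)=u_i$ on cell $i$, and let $u(s)=u_{n+1}$ on the remaining tail, if there is one. Then
$$
u(s)^2\le C\beta/H(s)\qquad(s>t_{i_0}).\tag{18}
$$
A nonnegative random variable with a log-concave density has variance at most its squared mean [17]. So cell $i$ has conditional error at most $u_i^2$. The remaining tail, measured from $a_n$, has conditional error at most $(v_n+u_{n+1})^2+u_{n+1}^2\le5u_{n+1}^2$. Since $\int f/H\le1+\int_0^\infty f^{1/6}\le C$, we get $V_{\rm lift}\le C\beta$. Together with (16), this proves (a).

*Asymptotic upper bound.* Fix interior points $s'<s$. For small $\beta$, bound (18) implies that the construction passes $s$ and that the cells meeting $[s',s]$ have lengths $l_i=O(\sqrt\beta)$. Indeed, the mean of an interval that meets $[s',s]$ can be close to its left end only if the interval is short. On short intervals near $[s',s]$, the density is almost constant.

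Let $o_i$ be the oscillation of $\rho$ on cell $i$, and let $\bar\rho_i=l_i^{-1}\log(f(t_i)/f(t_{i-1}))$. On the cell,
$$
f(a_i+x)/f(a_i)=1+\bar\rho_ix+O(l_io_i+l_i^2).
$$
Substituting in (15) gives $\log(v_i^2/u_i^2)=-\frac23\bar\rho_il_i+O(l_io_i+l_i^2)$, that is,
$$
v_i^2f(t_i)^{2/3}=u_i^2f(t_{i-1})^{2/3}\big(1+O(l_io_i+l_i^2)\big).
$$
The relative errors sum to $O(\sqrt\beta)$, because $\rho$ is monotone and locally bounded. Also $u_{i+1}^2-v_i^2=2\beta(a_{i+1}-a_i)$. Summing over the cells,
$$
u(s)^2f(s)^{2/3}=u(s')^2f(s')^{2/3}+2\beta\int_{s'}^sf^{2/3}+o(\beta).
$$

The quantity $\limsup_\beta u(s')^2f(s')^{2/3}/\beta$ tends to zero as $s'\downarrow t_0$. If $t_0=-\infty$, this follows from (18) and $f(s')\to0$. If $t_0$ is finite, it follows from (17), which gives $u(s')^2H(s')\le9\beta^2+4\beta(s'-t_0)$.

The cell containing $s$ has variance $(1+o(1))u(s)^2/3$. By (18), the conditional errors divided by $\beta$ are dominated by $C/H$, which is integrable against $f$. The reverse Fatou lemma yields
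$$
\limsup\frac{V_{\rm lift}}\beta\le\frac23\int f(s)^{1/3}\int_{-\infty}^sf(t)^{2/3}\,dt\,ds=C_{\rm lift}(f).
$$
This constant is finite by the tail bound on $f$. Since $V^*\le V_{\rm lift}$, part (b) follows. ∎

**Proof of Corollary 6.1.1.** For a symmetric density, $C_{\rm lift}=\frac13\int f^{2/3}\int f^{1/3}$. For $\mathcal N(0,\sigma^2)$, this equals
$$
\frac13\cdot\frac{\sigma\sqrt{3\pi}\cdot\sigma\sqrt{6\pi}}{\sigma\sqrt{2\pi}}=\sqrt\pi\,\sigma .\qquad∎
$$
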